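# How smooth is the projection on the positive cone of a Hilbert lattice? Some consequences for variational inequalities

Claude

*Autonomous unpublished manuscript*

## Introduction and notations.

We ask how much more than one derivative a curve retains when it is projected on the positive cone of a Hilbert lattice. Let $H\neq\{0\}$ be a real Hilbert space which is a vector lattice for a closed cone $K$, and assume that

$$\forall x\in H,\qquad |x^+|\le M|x|. \tag{1}$$

We call $H$ a *lattice with constant $M$*. This is the setting of Haraux [4, § II]. The norm need not be monotone on $K$, so $H_0^1(\Omega)$ with any equivalent Hilbert norm is included. We write $P$ for the projection on $K$, and

$$Tx=x^++x^-,\qquad K^*=\{y\in H:\ \langle x,y\rangle\ge0\ \ \forall x\in K\},\qquad \lambda=M+\sqrt{M^2-1}.$$

Given a curve $f:\mathbb R\to H$, we consider the variational inequality

$$u(t)\in K,\qquad \mu(t)=Au(t)-f(t)\in K^*,\qquad \langle u(t),\mu(t)\rangle=0, \tag{2}$$

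where $A$ is a linear operator with

$$\|I-A\|\le\cos\theta,\qquad 0<\theta\le\pi/2. \tag{3}$$

For $\theta=\pi/2$ we have $u=Pf$. Every bounded coercive operator has a positive multiple satisfying (3). If it is symmetric with condition number $\kappa$, one can take $\tan(\theta/2)=\kappa^{-1/2}$.

Haraux proved that (1) makes $K$ polyhedric, and deduced that $Pf$ is right-differentiable whenever $f$ is. Mignot [6] treated Dirichlet spaces. These results, and the later theory of polyhedric sets surveyed in [10], are qualitative. A quantitative statement is classical for $H=\mathbb R$: by Bourdaud–Meyer [2] and Oswald [8], the map $f\mapsto f^+$ is bounded on $H^s$ for $1<s<3/2$. This does not transfer to a general lattice, where $Px\ne x^+$, the map $x\mapsto x^+$ need not be Lipschitz, and (2) need not obey a comparison principle.

Let $\delta(M,\theta)$ be the supremum of the $\sigma\ge0$ such that $f\in H^{1+\sigma}(\mathbb R;H)$ implies $u\in H^{1+\sigma}(\mathbb R;H)$, for all $H$ satisfying (1) and all $A$ satisfying (3). Our main result is the following.

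THEOREM. *There is an absolute constant $c>0$ such that, for all $M\ge1$ and $0<\theta\le\pi/2$,*

$$\frac{c\,\sin\theta}{M^2\log(2M)}\ \le\ \delta(M,\theta)\ \le\ \frac2\pi\arctan\Big(\frac1\lambda\tan\frac\theta2\Big).$$

*For each fixed $M$, the upper bound is asymptotically exact:*

$$\lim_{\theta\to0}\frac{\delta(M,\theta)}{\theta}=\frac1{\pi\,(M+\sqrt{M^2-1})}.$$

Thus hypothesis (1) alone gives a fraction of a derivative more than is obtained in [4]. This is an analogue, for dependence on a parameter, of the theorem of Meyers [5] on elliptic equations. For the projection itself, the gain lies between $c/(M^2\log 2M)$ and $\frac1\pi\arcsin\frac1M$. We do not close this gap.

The upper bound is proved in § I by an explicit example. There we also show that polyhedricity, without (1), yields no gain of any kind. The lower bounds, which are the main part of the paper, are proved in § II. In § III we apply them to obstacle problems and to Signorini's problem in anisotropic elasticity.

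We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the scalar product and norm of $\mathcal H=L^2(\mathbb R;H)$. The Fourier transform is unitary, and $[f]_s^2=\int|\xi|^{2s}|\hat f(\xi)|^2d\xi$.

## I. Two examples of irregular projections.

THEOREM 1. *Let $M\ge1$ and $0<\theta\le\pi/2$, with $(M,\theta)\ne(1,\pi/2)$. Set*

$$\tau=\lambda^{-1}\tan(\theta/2),\qquad d=\tfrac2\pi\arctan\tau .$$

*There exist a separable lattice with constant $M$, a symmetric $A$ satisfying (3), and $v,z\in H$ with the following property. The solution of (2) for $f(t)=v\cos t+z\sin t$ is $C^1$, and for some $c_1,c_2>0$,*

$$c_1h^d\le|u'(t+h)-u'(t)|\le c_2h^d\qquad(t\in\mathbb R,\ 0<h\le1).$$

*If $\theta=\pi/2$ and $d\le1/4$, then $|v|$, $|z|$ and $1/c_1$ are bounded by an absolute constant.*

Here $0<d<1/2$. We put $\alpha=\frac12+d$ and

$$F(\zeta)=\zeta^{-1}(1-\zeta)^\alpha(1+\zeta)^{2-\alpha}=\sum_{n\ge-1}F_n\zeta^n .$$

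The coefficients are real, with $F_{-1}=1$ and $F_1=2(1-\alpha)^2-1$.

LEMMA 1. *For $n\ge n_0$, the number $n^{1+\alpha}|F_n|$ lies between two positive constants. If $d\le1/4$, these constants and $n_0$ are absolute.*

PROOF. We have $F=O(|\zeta|)$ at infinity. For $n\ge2$ we may therefore move the contour in Cauchy's formula onto the cuts $\zeta=\pm e^x$, $x\ge0$. This gives

$$F_n=-\frac{\sin\pi\alpha}{\pi}\big(J_n(\alpha)+(-1)^nJ_n(2-\alpha)\big),\qquad J_n(\beta)=4\int_0^\infty\sinh^\beta\frac x2\,\cosh^{2-\beta}\frac x2\ e^{-nx}dx .$$

After the substitution $x=y/n$, dominated convergence shows that $n^{1+\beta}J_n(\beta)\to2^{2-\beta}\Gamma(1+\beta)$, uniformly for $\frac12\le\beta\le\frac32$. Since $(2-\alpha)-\alpha=1-2d>0$, the first term dominates. ∎

PROOF OF THEOREM 1. *The lattice.* We regard $H=L^2(\mathbb R/2\pi\mathbb Z;\mathbb C)$ as a real space, with its usual scalar product $\langle\cdot,\cdot\rangle_0$, and set

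$$K=\{x:\ |\operatorname{Im}x|\le\operatorname{Re}x\ \text{ a.e.}\}.$$

In the coordinates $\operatorname{Re}x\pm\operatorname{Im}x$ this is the usual positive cone. So it is a lattice cone, it is self-dual for $\langle\cdot,\cdot\rangle_0$, and $\langle x^+,x^-\rangle_0=0$.

For $b>0$, let $\Phi_b$ multiply the $n$-th Fourier coefficient by $1/b$ if $n\ge2$, by $1$ if $|n|\le1$, and by $b$ if $n\le-2$. We equip $H$ with $\langle x,y\rangle=\langle\Phi_\lambda x,y\rangle_0$. Then $K^*=\Phi_\lambda^{-1}K$. For $y=x^+$ we have

$$|y|_0^2=\langle y,x\rangle_0\le|\Phi_\lambda^{-1}y|\,|x|,\qquad |y|\,|\Phi_\lambda^{-1}y|\le\tfrac12\langle(\Phi_\lambda+\Phi_\lambda^{-1})y,y\rangle_0\le M|y|_0^2 .$$

The second estimate is Kantorovich's inequality, and uses $\lambda+\lambda^{-1}=2M$. Together they prove (1).

We take $A=\sin\theta\cdot\Phi_{\cot(\theta/2)}$. It is symmetric, with eigenvalues $1\pm\cos\theta$ and $\sin\theta$, so (3) holds.

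*The solution.* The argument of $F(e^{ix})$ is $-\pi\alpha/2$ for $0<x<\pi$, and $\pi\alpha/2$ for $-\pi<x<0$. Also $\tan(\pi\alpha/2)=(1+\tau)/(1-\tau)$. Hence

$$U=F+\tau\overline F$$

is a nonnegative multiple of $1-i$ on the upper half-circle, and of $1+i$ on the lower one. So $U\in K$, $\overline U\in K$ and $\langle U,\overline U\rangle_0=0$.

For $n\ge2$, the coefficients of $U$ at $n$ and $-n$ are $F_n$ and $\tau F_n$. Those of $\overline U$ are $\tau F_n$ and $F_n$. Computing also the three remaining modes, we find

$$G:=\Phi_{1/\tau}U-\overline U=-2i(1-\tau)(1-F_1)\sin x .$$

Applying $\sin\theta\cdot\Phi_\lambda^{-1}$ gives

$$AU-\sin\theta\cdot G=\sin\theta\cdot\Phi_\lambda^{-1}\overline U .$$

The right side belongs to $K^*$ and is orthogonal to $U$. Rotations of the circle preserve $K$, $A$ and the norm. Therefore $u(t)=U(\cdot+t)$ solves (2) for $f(t)=\sin\theta\cdot G(\cdot+t)$, which has the required form.

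*The estimate.* By Lemma 1, $n^2F_n^2$ is comparable to $n^{-1-2d}$ for $n\ge n_0$. So $u$ is $C^1$, and

$$|u'(t+h)-u'(t)|^2=C\sin^2\frac h2+4(\lambda^{-1}+\lambda\tau^2)\sum_{n\ge2}n^2F_n^2\sin^2\frac{nh}2$$

with $C\ge0$. Splitting the sum at $n=1/h$ gives the upper bound. The mean of $\sin^2(nh/2)$ over any $\lceil2\pi/h\rceil$ consecutive integers is bounded below. Hence the terms $n\ge n_0/h$ of the sum contribute at least a constant times $h^{2d}/d$. If $\theta=\pi/2$, then $\lambda^{-1}=\tau\ge d$, and the last assertion follows from Lemma 1. ∎

COROLLARY 1. $\delta(M,\theta)\le\frac2\pi\arctan(\lambda^{-1}\tan\frac\theta2)$.

PROOF. In Theorem 1, the integral $\iint|u'(t)-u'(t')|^2|t-t'|^{-1-2d}\,dt\,dt'$ diverges on every interval, so $u$ is nowhere locally $H^{1+d}$. Problem (2) is positively homogeneous, so we may multiply $f$ and $u$ by the same nonnegative test function. For $(M,\theta)=(1,\pi/2)$, use $H=\mathbb R$ and $u(t)=t^+$ instead. ∎

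REMARK 1. By homogeneity, the solution for $v+yz$ is $\sqrt{1+y^2}\,u(\arctan y)$. So the same loss of regularity occurs along a straight line. That a Hilbert transform in the operator shifts the exponent at a free boundary is a known phenomenon; see [3] for the obstacle problem with critical drift.

Recall that a cone $K$ is *polyhedric* if, for all $u\in K$ and $\mu\in K^*$ with $\langle u,\mu\rangle=0$, the set $(K+\mathbb Ru)\cap\mu^\perp$ is dense in $\overline{K+\mathbb Ru}\cap\mu^\perp$. Condition (1) implies this [4, Corollary 2]. For such a cone, $P$ preserves right-differentiability of curves [4, Theorem 2]. The next result shows that no modulus of continuity can be added to that conclusion, even on average in $t$.

COROLLARY 2. *Let $\omega>0$ be nondecreasing on $]0,1]$, with $\omega(0+)=0$. There are a polyhedric cone in a separable Hilbert space and vectors $v,z$ such that $u(t)=P(v\cos t+z\sin t)$ is $C^1$ and*

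$$\lim_{h\to0^+}\ \inf_t\frac{|u'(t+h)-u'(t)|}{\omega(h)}=+\infty .$$

PROOF. Choose $h_j\downarrow0$ with $\omega(h_j)\le4^{-j}$, and then $0<d_j\le1/4$ with $h_{j+1}^{d_j}\ge1/2$. Let $H_j,K_j,v_j,z_j,u_j$ be given by Theorem 1 with $\theta=\pi/2$ and $M$ chosen so that $d=d_j$. In the Hilbert sum of the $H_j$, take the product cone and $v=(2^{-j}v_j)$, $z=(2^{-j}z_j)$.

Then $u=(2^{-j}u_j)$. It is $C^1$ because the $|u_j'|$ are uniformly bounded. For $h_{j+1}\le h\le h_j$, the $j$-th component gives

$$|u'(t+h)-u'(t)|\ge c_12^{-j-1}\ge c_12^{j-1}\omega(h).$$

It remains to check polyhedricity. Let $x\in K$ and $\mu\in K^*$ be orthogonal, and let $w\in\overline{K+\mathbb Rx}\cap\mu^\perp$. Each $\langle w_j,\mu_j\rangle$ is nonnegative, hence zero. We truncate $w$ to finitely many components and approximate each one using the polyhedricity of $K_j$. ∎

## II. Gain of regularity in a Hilbert lattice.

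In this section $H$ is any lattice with constant $M$.

LEMMA 2. *We have $|Tx|\le\lambda|x|$. The supremum and the infimum of at most $2^p$ elements of norm at most $r$ have norm at most $(2\lambda)^pr$.*

PROOF. For $t\ge0$ we have $(x^+-tx^-)^+=x^+$, so $|x^+|\le M|x^+-tx^-|$. Minimizing in $t$ gives $\langle x^+,x^-\rangle\le k|x^+||x^-|$ with $k=\sqrt{1-M^{-2}}$. Hence

$$|Tx|^2\le\frac{1+k}{1-k}|x|^2=\lambda^2|x|^2 .$$

The supremum and infimum of $x$ and $y$ are $\frac12(x+y)\pm\frac12T(x-y)$. The second assertion follows by induction on $p$. ∎

By [4, Corollary 1], $T$ is continuous from the norm topology to the weak topology. By Pettis' theorem it preserves strong measurability. So $\mathcal H$, ordered pointwise, is again a lattice with constant $M$. From now on we work in $\mathcal H$.

We call $u,\mu\in H^1(\mathbb R;H)$ a *complementary pair* if $u(t)\in K$, $\mu(t)\in K^*$ and $\langle u(t),\mu(t)\rangle=0$ for all $t$. We fix such a pair and set

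$$u_a=u(\cdot+a),\qquad\mu_a=\mu(\cdot+a),\qquad q(a,b)=\frac{u_b-u_a}{b-a}\quad(a<b).$$

Note that $q(a,b)$ is obtained from $u'$ by the Fourier multiplier

$$m_{a,b}(\xi)=\frac1{b-a}\int_a^be^{i\xi y}dy .$$

DEFINITION. For a finite set $E\subset\mathbb R$ and $x,y\in\mathcal H$, we write *$x\equiv y$ on $E$* if $(T(x-y),\mu_a)=0$ for all $a\in E$.

In an obstacle problem, this means that $x$ and $y$ agree wherever a contact force acts at one of the times $t+a$. Since each $\mu_a$ is a positive functional, the relation is compatible with linear operations and with $T$. It implies $(x,\mu_a)=(y,\mu_a)$ for $a\in E$. Moreover, for any $C\ge0$,

$$x\ge-Cu_a\ \Rightarrow\ Tx\equiv x\ \text{ on }\{a\},\qquad x\le Cu_a\ \Rightarrow\ Tx\equiv-x\ \text{ on }\{a\}. \tag{4}$$

Indeed, in the first case $0\le Tx-x=2x^-\le2Cu_a$, and $(u_a,\mu_a)=0$. The second case follows by changing the sign of $x$.

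We set

$$R=64\lambda^4,\qquad L=\lceil4\lambda^2\rceil,\qquad Q=R^L,$$

$$\chi(y)=\min\{Qy,1,1/y\}^{1/2},\qquad\Theta(h)^2=\int\chi(|\xi|h)^2\,\xi^2|\hat u|^2d\xi .$$

Thus $\Theta(h)$ measures $u'$ at the scales between $h$ and $Qh$. The central step is that, modulo $\equiv$, the low frequencies of a difference quotient can be damped geometrically.

PROPOSITION 1. *Let $\ell>0$, let $p\ge1$ be an integer, and let $E$ be a nonempty set of at most $2^p$ points of $[-R^{-p}\ell,R^{-p}\ell]$. Then*

$$\inf\{\|x\|:\ x\equiv q(-\ell,\ell)\text{ on }E\}\le9\sum_{i\ge0}2^{-i}\,\Theta(Q^i\ell).$$

For the proof we place $E$ in a sparse Cantor set. Put

$$h_j=R^{j-p}\ell\quad(j\ge0),\qquad E_p=E,\qquad E_{j+1}=(E_j-h_j)\cup(E_j+h_j)\quad(j\ge p),$$

and $q_k(z)=q(z-h_k,z+h_k)$. We need a substitute for $q_k(z)$ whose sign is known on each half of $z+E_{k+1}$. Its construction is modelled on the classical max-min formula for the slopes of a convex minorant (see [1]). The suprema and infima are interleaved, so that no continuity of the lattice operations is required.

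LEMMA 3. *For $k\ge p$ and $z\in\mathbb R$, there is $s_k(z)\in\mathcal H$ such that*

$$Ts_k(z)\equiv\varepsilon\,s_k(z)\quad\text{on }z-\varepsilon h_k+E_k\qquad(\varepsilon=\pm1), \tag{5}$$

$$\|s_k(z)-q_k(z)\|^2\le16\int\min\Big\{|\xi|h_k,\frac1{|\xi|h_k}\Big\}\,\xi^2|\hat u|^2d\xi . \tag{6}$$

PROOF. Define

$$S_p(a,b)=\sup_{y\in E}\ \inf_{y'\in E}q(a+y,b+y'),\qquad S_{j+1}(a,b)=\sup_{\varepsilon=\pm1}\ \inf_{\varepsilon'=\pm1}S_j(a+\varepsilon h_j,b+\varepsilon'h_j),$$

and let $s_k(z)=S_k(z-h_k,z+h_k)$. Since $\sum_{j<k}h_j\le h_k/2$, every pair $(a,b)$ that occurs lies in the square $|a-z+h_k|\le h_k/2$, $|b-z-h_k|\le h_k/2$. On this square $b-a\ge h_k$, and therefore

$$-u_a/h_k\le q(a,b)\le u_b/h_k .$$

By induction on $j$,

$$-u_{a+y}/h_k\le S_j(a,b)\le u_{b+y}/h_k\qquad\text{for every }y\in E_j .$$

For the left inequality, keep in each supremum only the term that leads to $y$. For the right one, do the same in each infimum. Taking $j=k$ and using (4), we get (5).

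Let $X^2$ be the integral in (6). On the square, the derivatives of $m_{a,b}(\xi)$ in $a$ and in $b$ are bounded by $\min\{2/h_k,|\xi|\}$, and $|m_{a,b}(\xi)|\le\min\{1,2/(|\xi|h_k)\}$. So if $a$ and $b$ each move by at most $h_j$, the change in $m_{a,b}(\xi)$ is bounded by both

$$4R^{j-k}\min\{1,|\xi|h_k\}\qquad\text{and}\qquad4\min\{1,1/(|\xi|h_k)\}.$$

Taking the geometric mean, we see that $q(a,b)$ changes in norm by at most $d_j=4R^{(j-k)/2}X$.

Let $\kappa_j$ be the largest value of $\|S_j(a,b)-q(a,b)\|$ over the pairs occurring at stage $j$, and let $B=4\lambda^2$. We subtract $q(a,b)$ inside the supremum and infimum and apply Lemma 2. This gives

$$\kappa_p\le B^pd_0,\qquad\kappa_{j+1}\le B(\kappa_j+d_j).$$

As $\sqrt R=2B$, we obtain $\kappa_k\le\sum_{0\le j<k}B^{k-j}d_j\le4X$. ∎

PROOF OF PROPOSITION 1. For $k\ge p$, let

$$N_k=\inf\{\|x\|:\ x\equiv q_k(z)\text{ on }z+E_k\}.$$

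By translation, $N_k$ does not depend on $z$. Clearly $N_k\le\|u'\|$. We must bound $N_p$, so by iteration it suffices to prove

$$N_k\le\tfrac12N_{k+L}+9\,\Theta(h_k). \tag{7}$$

Let $x\equiv q_{k+L}(0)$ on $E_{k+L}$. We descend through $L$ generations of the Cantor set, starting from $z_{k+L-1}=0$. For $j=k+L-1,\dots,k$ in turn, put

$$x_j=x+s_j(z_j)-q_{k+L}(0),$$

choose $\varepsilon_j=\pm1$ such that

$$\Big(\varepsilon_jTx_j,\ \sum_{j<i<k+L}\varepsilon_iTx_i\Big)\le0,$$

and put $z_{j-1}=z_j-\varepsilon_jh_j$. This is possible because $x_j$ depends only on the signs already chosen. We obtain

$$\Big\|\sum_j\varepsilon_jTx_j\Big\|^2\le\sum_j\|Tx_j\|^2\le\lambda^2\sum_j\|x_j\|^2. \tag{8}$$

Let $z=z_{k-1}$. The set $z+E_k$ is contained in $E_{k+L}$, where $x_j\equiv s_j(z_j)$. It is also contained in each of the sets $z_j-\varepsilon_jh_j+E_j$. By (5), $\varepsilon_jTx_j\equiv s_j(z_j)$ on $z+E_k$. Hence

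$$x^*:=\frac1L\sum_j\big(\varepsilon_jTx_j+q_k(z)-s_j(z_j)\big)\equiv q_k(z)\quad\text{on }z+E_k .$$

The intervals defining $q_j(z_j)$, $q_k(z)$ and $q_{k+L}(0)$ have length at least $2h_k$ and lie in $[-Qh_k,Qh_k]$. So any two of their multipliers differ by at most $2\chi(|\xi|h_k)^2\le2\chi(|\xi|h_k)$. Also, (6) gives $\|s_j(z_j)-q_j(z_j)\|\le4\Theta(h_k)$. Thus $s_j(z_j)$ is within $6\Theta(h_k)$ of both $q_k(z)$ and $q_{k+L}(0)$. By (8),

$$\|x^*\|\le\frac\lambda{\sqrt L}\big(\|x\|+6\Theta(h_k)\big)+6\Theta(h_k)\le\tfrac12\|x\|+9\Theta(h_k).$$

This proves (7). ∎

We now bound the scalar product of $u$ and $\mu$ in $H^{1+\sigma}$. Since we do not yet know that they belong to this space, we regularize. For $0<\sigma<1/4$ and $Z>0$, set

$$\rho(h)=\min\{h^{-2\sigma},Zh^{2\sigma}\},\qquad W(\xi)=2\sigma\int_0^\infty\Big(1-\frac{4\sin^2(\xi h/2)}{\xi^2h^2}\Big)\rho(h)\frac{dh}h,$$

$$\mathcal B(f,g)=\int W(\xi)\,\xi^2\operatorname{Re}\langle\hat f,\hat g\rangle\,d\xi,\qquad|f|_{\mathcal B}=\mathcal B(f,f)^{1/2}.$$

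The weight $W$ is bounded, so $\mathcal B$ is defined on $H^1(\mathbb R;H)$. As $Z\to\infty$, $W(\xi)$ increases to $c_\sigma|\xi|^{2\sigma}$ with $0<c_\sigma<\infty$. We have

$$y^{-2\sigma}\le\rho(yh)/\rho(h)\le y^{2\sigma}\qquad(y\ge1). \tag{9}$$

It follows that

$$W(\xi)\ge2\sigma\,\rho(1/|\xi|)\int_1^\infty(1-4y^{-2})\,y^{-1-2\sigma}dy\ge(1-4\sigma)\,\rho(1/|\xi|). \tag{10}$$

Let $\eta_M(\sigma)$ be the least $\eta\ge0$ such that

$$\mathcal B(u,\mu)\le\eta\,|u|_{\mathcal B}\,|\mu|_{\mathcal B}$$

for every $Z$ and every complementary pair in every lattice with constant $M$.

PROPOSITION 2. a) *There is an absolute constant $c>0$ such that*

$$\eta_M(\sigma)\le\frac{\sigma M^2\log(2M)}{2c}\qquad\text{for }\ 0<\sigma\le\frac c{M^2\log(2M)}.$$

b) $\displaystyle\limsup_{\sigma\to0}\eta_M(\sigma)/\sigma\le\pi\lambda$.

PROOF. *Step 1.* For $h>0$, put

$$e(h)=\frac{(u,\mu_h)+(u,\mu_{-h})}{h^2}=-\frac{(u_h-u,\mu_h-\mu)}{h^2},\qquad J=\int_0^\infty e(h)\rho(h)\frac{dh}h .$$

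We have $0\le e(h)\le\|u'\|\|\mu'\|$, so $J$ is finite. Letting $h\to0$ gives $(u',\mu')\le0$. By Plancherel's theorem,

$$\mathcal B(u,\mu)=2\sigma\int_0^\infty\big((u',\mu')+e(h)\big)\rho(h)\frac{dh}h\le2\sigma J. \tag{11}$$

*Step 2.* Let $w=q(-h,h)$ and $r\ge2$. Since $Tw\ge\pm w$,

$$(Tw,\mu_{rh}+\mu_{-rh})\ge(w,\mu_{-rh}-\mu_{rh})=\frac h2\Big[(r+1)^2e((r+1)h)-(r-1)^2e((r-1)h)\Big].$$

By (4),

$$(Tw,\mu_h+\mu_{-h})=(w,\mu_{-h}-\mu_h)=2h\,e(2h).$$

Take a finite family of numbers $r_j\ge2$, and set

$$\nu(h)=\sum_j\frac{\mu_{r_jh}+\mu_{-r_jh}-\mu_h-\mu_{-h}}{r_jh},\qquad \alpha(\sigma)=\sum_j\frac{(r_j+1)^{2-2\sigma}-(r_j-1)^{2+2\sigma}-2^{2+2\sigma}}{2r_j}.$$

We combine the two preceding relations and integrate in $h$, using (9) and $e\ge0$. This yields

$$\alpha(\sigma)J\le\int_0^\infty\big(Tq(-h,h),\nu(h)\big)\rho(h)\frac{dh}h. \tag{12}$$

*Step 3.* Let $p$ be the least integer such that $E=\{\pm h\}\cup\{\pm r_jh\}$ has at most $2^p$ points, and let $\Lambda=R^p\max r_j$. If $x\equiv q(-\Lambda h,\Lambda h)$ on $E$, then $(Tw,\nu(h))$ is unchanged when $w$ is replaced by $x+w-q(-\Lambda h,\Lambda h)$. Lemma 2 and Proposition 1 give

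$$(Tw,\nu(h))\le\lambda\Big(\|w-q(-\Lambda h,\Lambda h)\|+9\sum_{i\ge0}2^{-i}\Theta(Q^i\Lambda h)\Big)\|\nu(h)\|. \tag{13}$$

By Plancherel's theorem,

$$\|w-q(-\Lambda h,\Lambda h)\|^2=\int\phi(|\xi|h)^2\xi^2|\hat u|^2d\xi,\qquad\|\nu(h)\|^2=\int\psi(|\xi|h)^2\xi^2|\hat\mu|^2d\xi,$$

where

$$\phi(y)=\frac{\sin y}y-\frac{\sin\Lambda y}{\Lambda y},\qquad\psi(y)=\sum_j\frac{2(\cos y-\cos r_jy)}{r_jy}.$$

For a real function $g$ on $]0,\infty[$, let $\|g\|_\sigma^2=\int_0^\infty g(y)^2\max\{y,1/y\}^{2\sigma}\,dy/y$. By (9) and (10), for $b\ge1$,

$$\int_0^\infty g(b|\xi|h)^2\rho(h)\frac{dh}h\le\frac{b^{2\sigma}\|g\|_\sigma^2}{1-4\sigma}\,W(\xi).$$

We insert (13) in (12) and apply the Cauchy–Schwarz and Minkowski inequalities. Together with (11), this shows that

$$\eta_M(\sigma)\le\frac{2\sigma\lambda\,\|\psi\|_\sigma}{(1-4\sigma)\,\alpha(\sigma)}\Big(\|\phi\|_\sigma+\frac{9\Lambda^\sigma\|\chi\|_\sigma}{1-Q^\sigma/2}\Big), \tag{14}$$

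provided $Q^\sigma<2$ and $\alpha(\sigma)>0$.

*Step 4: proof of a).* Take the single value $r=2$. Then $p=2$ and $\Lambda=2R^2\le Q$. Suppose $Q^\sigma\le\sqrt2$. Since $Q\ge2^{24}$, we have $\sigma\le1/48$, and hence $\alpha(\sigma)\ge1/2$. With absolute constants $C$,

$$\|\psi\|_\sigma\le C,\qquad\|\chi\|_\sigma^2\le C\log Q,\qquad|\phi(y)|\le\min\{\Lambda y,2,2/y\}\le2\chi(y).$$

So (14) gives $\eta_M(\sigma)\le C\sigma\lambda\sqrt{\log Q}$. Since $\lambda^2\le\log Q\le200M^2\log(2M)$, assertion a) follows for $c$ small enough.

*Step 5: proof of b).* Fix $M$ and a large integer $n$. Take the $n^2$ values $r_j=\exp(j/n)$, $n\le j<n+n^2$. Letting $\sigma\to0$ in (14),

$$\limsup_{\sigma\to0}\frac{\eta_M(\sigma)}\sigma\le\frac{2\lambda\|\psi\|_0\,(\|\phi\|_0+18\|\chi\|_0)}{\alpha(0)}. \tag{15}$$

We estimate each factor as $n\to\infty$. The number $\|\chi\|_0$ does not depend on $n$. Since $\sum1/r_j=O(n)$,

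$$\alpha(0)=2\sum_j(1-1/r_j)=2n^2+O(n).$$

We have $p=O(\log n)$, so $\log\Lambda=n+O(\log n)$. We use $|\phi(y)|\le1+1/(\Lambda y)$ on $[1/\Lambda,1]$, and $|\phi(y)|\le\min\{\Lambda y,2/y\}$ elsewhere. This gives

$$\|\phi\|_0^2\le\log\Lambda+O(1)=n+O(\log n).$$

Finally, let $g(y)=2(1-\cos y)/y$. Then $g\ge0$, $\int_0^\infty g\,dy/y=\pi$, and

$$\psi(y)=\sum_jg(r_jy)-g(y)\sum_j1/r_j .$$

The function $t\mapsto g(\exp t)$ is continuous and decays exponentially. So its Riemann sums of step $1/n$ tend to $\pi$, uniformly in the position of the grid. Thus $\sum_jg(r_jy)$ is bounded by $(\pi+o(1))n$, while its integral against $dy/y$ is $\pi n^2$. Hence

$$\|\psi\|_0\le(\pi+o(1))\,n^{3/2}.$$

The right side of (15) is therefore at most $\pi\lambda+o(1)$. ∎

THEOREM 2. *Assume (1) and (3). Let $f\in H^{1+\sigma}(\mathbb R;H)$, and let $u$ be the solution of (2).*

a) *If $0<\sigma\le c\sin\theta/(M^2\log2M)$, then $u\in H^{1+\sigma}(\mathbb R;H)$ and*

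$$[u]_{1+\sigma}\le\frac3{\sin^2\theta}\,[f]_{1+\sigma}.$$

b) *For every $\varepsilon\in\,]0,1[$ there is $\theta_0(M,\varepsilon)>0$ with the following property. If $\theta\le\theta_0$ and $0<\sigma\le(1-\varepsilon)\theta/(\pi\lambda)$, then $u\in H^{1+\sigma}(\mathbb R;H)$ and $[u]_{1+\sigma}\le C(\varepsilon,\theta)[f]_{1+\sigma}$.*

PROOF. Since $A$ is coercive, the solution map of (2) is Lipschitz, and it vanishes at $0$. So $u$ and $\mu$ belong to $H^1(\mathbb R;H)$ and form a complementary pair. Suppose that $\eta=\eta_M(\sigma)<\sin\theta$. Then

$$|u-\mu|_{\mathcal B}^2\ge|u|_{\mathcal B}^2-2\eta|u|_{\mathcal B}|\mu|_{\mathcal B}+|\mu|_{\mathcal B}^2\ge(1-\eta^2)|u|_{\mathcal B}^2 .$$

On the other hand, $u-\mu=f+(I-A)u$. As $|u|_{\mathcal B}$ is finite, we obtain

$$\big(\sqrt{1-\eta^2}-\cos\theta\big)\,|u|_{\mathcal B}\le|f|_{\mathcal B}.$$

The factor on the left is at least $\frac12(\sin^2\theta-\eta^2)$. Letting $Z\to\infty$, monotone convergence gives

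$$[u]_{1+\sigma}\le\frac2{\sin^2\theta-\eta^2}\,[f]_{1+\sigma}.$$

In case a), Proposition 2 a) gives $\eta\le\frac12\sin\theta$. In case b), Proposition 2 b) gives $\eta\le(1-\varepsilon/2)\sin\theta$ once $\theta_0$ is small. ∎

Theorem 2 and Corollary 1 together prove the theorem of the introduction.

## III. Consequences for variational inequalities.

In applications the constraint often bears only on a trace of the unknown. Let $V$ be a Hilbert space, $H$ a lattice satisfying (1), and $\gamma:V\to H$ a bounded linear surjection. Put $\mathbf K=\gamma^{-1}(K)$. Let $a$ be a bounded coercive bilinear form on $V$, not necessarily symmetric. We consider

$$u(t)\in\mathbf K,\qquad\forall v\in\mathbf K,\quad a(u(t),v-u(t))\ge\langle f(t),v-u(t)\rangle_V. \tag{16}$$

COROLLARY 3. *There are $\sigma_0>0$ and $C$, depending only on $M$, $\gamma$ and $a$, such that for $0<\sigma\le\sigma_0$ and $f\in H^{1+\sigma}(\mathbb R;V)$,*

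$$[u]_{1+\sigma}\le C[f]_{1+\sigma},\qquad\int_{\mathbb R}\Big|\frac{u(t+h)-u(t)}h-u'(t)\Big|_V^2dt\le C\,h^{2\sigma}[f]_{1+\sigma}^2\quad(h>0).$$

PROOF. After multiplying $a$ and $f$ by a positive constant, we may assume that the operator $A$ of $a$ satisfies (3). The residual $\nu=Au-f$ is nonnegative on $\mathbf K$, so it vanishes on $\ker\gamma$. Hence $\nu=\gamma^*\mu$ with $\mu=(\gamma\gamma^*)^{-1}\gamma\nu$. As $\gamma$ is onto, $\mu(t)\in K^*$, and $(\gamma u,\mu)$ is a complementary pair. Therefore

$$\mathcal B(u,\nu)=\mathcal B(\gamma u,\mu)\le\eta_M(\sigma)\,\|\gamma\|\,\|(\gamma\gamma^*)^{-1}\gamma\|\ |u|_{\mathcal B}\,|\nu|_{\mathcal B}.$$

For small $\sigma$ the constant is at most $\frac12\sin\theta$, and the proof of Theorem 2 gives the first estimate. The second follows from $|m_{0,h}(\xi)-1|\le2|\xi h|^\sigma$. ∎

So the difference quotients, whose convergence is the subject of [4] and [6], converge in the mean with an algebraic rate. No assumption on the contact set is involved.

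EXAMPLE 1. Let $\Omega$ be any bounded open set, $V=H=H_0^1(\Omega)$ and $\gamma=I$. Then $M=1$. Corollary 3 applies to the problem with zero obstacle for every bounded coercive form, including forms with no maximum principle. For a symmetric form with condition number $\kappa\to\infty$, Theorem 2 b) allows $\sigma$ up to $(\frac2\pi-o(1))\kappa^{-1/2}$.

EXAMPLE 2. Let $V=H=H^r(\mathbb R^N)$ with $1<r<3/2$. Condition (1) holds by [2] and [8]. Here $\langle x^+,x^-\rangle>0$ for every $x$ that changes sign [7, Theorem 1], so the theory of Dirichlet spaces does not apply. Corollary 3 covers the obstacle problem for $(-\Delta)^r+1$.

EXAMPLE 3. Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain or a half-space, with boundary $\Gamma$ and outer normal $n$. Take

$$V=H^1(\Omega;\mathbb R^N),\qquad H=H^{1/2}(\Gamma),\qquad\gamma v=-v\cdot n,$$

$$a(u,v)=\int_\Omega\big(\mathsf C(x)\nabla^su:\nabla^sv+u\cdot v\big)\,dx .$$

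Here $\nabla^s$ is the symmetric gradient, and the tensor $\mathsf C$ is measurable, bounded and uniformly positive. The form is coercive by Korn's inequality. Then (16) is Signorini's problem, with a zero-order term, for an arbitrary anisotropic material, and Corollary 3 applies.

When the problem is invariant under translations, regularity in the parameter becomes regularity in space. The usual method of difference quotients gives one tangential derivative of $\nabla u$ in $L^2$. For isotropic materials, $C^{1,\alpha}$ regularity is due to Schumann [9]. The next statement requires no isotropy.

COROLLARY 4. *In Example 3, let $\Omega=\{x_N>0\}$ and let $\mathsf C$ depend only on $x_N$. Let $u$ be the solution for a body force $F\in L^2(\Omega;\mathbb R^N)$. If $0<\sigma\le\sigma_0$, $i<N$ and $|\partial_i|^\sigma F\in L^2$, then $|\partial_i|^{1+\sigma}\nabla u\in L^2$.*

PROOF. Let $G_t$ be translation by $t$ in the variable $x_i$. It is a unitary group on $V$ which preserves $a$ and $\mathbf K$. Fix a nonzero test function $\varphi\ge0$ on $\mathbb R$. If $v\in V$ has spectral measure $m_v$ for this group, the squared $H^s(\mathbb R;V)$ norm of $t\mapsto\varphi(t)G_tv$ is

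$$\iint(1+\xi^2)^s|\hat\varphi(\xi-\zeta)|^2\,d\xi\,dm_v(\zeta).$$

This is comparable to $\int(1+\zeta^2)^sdm_v(\zeta)$, so it is finite exactly when $|\partial_i|^sv\in V$.

Let $f\in V$ represent the functional $v\mapsto\int F\cdot v$. For $v$ with bounded spectrum,

$$\big|\langle f,|\partial_i|^{1+\sigma}v\rangle_V\big|\le\big\||\partial_i|^\sigma F\big\|_{L^2}\,|v|_V .$$

Hence $|\partial_i|^{1+\sigma}f\in V$. The curve $\varphi(t)G_tu$ solves (16) with datum $\varphi(t)G_tf$. By Corollary 3 it belongs to $H^{1+\sigma}(\mathbb R;V)$, so $|\partial_i|^{1+\sigma}u\in V$. ∎
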